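# How Often Must the Eater Look?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Eater and the Mover game, an Eater that sees every step cannot be deceived by exaggeration. This paper determines how much observation that conclusion needs. We keep the obstacle-free grid and the worst-case objective, and allow the Eater only $m$ looks, at times of its choice. For two goals at distance $D$, we find the best deterministic guarantee exactly, from every initial state. The loss is at most $D/2^{m+2}$. If the Mover starts midway between two goals on a grid line, about $\log_2 D$ looks are necessary and sufficient for zero loss. With a smaller positive budget, exaggeration is effective and no deterministic equilibrium exists. In that instance, randomization raises the base of the decay from $2$ to $3.51\ldots$ against an open-loop Mover, but not against a Mover that detects the looks. A third goal destroys the exponential decay. For $k\ge3$ goals and divisible resources, the largest ratio between the full-observation guarantee and the deterministic $m$-look guarantee is $1+\Theta(\min\{\kappa,\sqrt\kappa\})$, where $\kappa=k/(m+1)$.

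## I. Introduction

An agent that is watched on its way to a goal can conceal the goal (ambiguity) or head for a decoy (exaggeration). Rostobaya, Guan, Berneburg, Dorothy and Shishika [1] compared the two in a game where the observer, the Eater, consumes resources at two candidate goals while the Mover travels. They showed that only ambiguity helps against an Eater that optimizes its worst case.

That Eater sees every move. So does the observer in the later Bayesian game with two types on a graph [2]. Limited sensing has been studied in other games, including self-triggered pursuit [3], differential games with costly observations [4], [5], evasion from a short-range sensor [6], and deception of an observer that selects its sensors [7]. To our knowledge, no bound on the number of observations is known for the game of [1].

This paper asks how far the observation assumption of [1] can be weakened. The contributions are:

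1. the exact deterministic guarantee with $m$ looks and two goals, and the resulting threshold for exaggeration and equilibrium in a symmetric instance;
2. the exact exponential rates for a randomized Eater in that instance, against an open-loop Mover and against a Mover that detects looks;
3. bounds for every $k\ge3$ and every $m$ that determine the worst-case price of limited observation for a deterministic Eater up to absolute constants.

The results separate two goals from three. With two goals, logarithmically many looks recover the guarantee of [1]. If the start and three goals are the corners of a square of side $n$, recovering the full-observation guarantee takes at least $n$ looks, even with randomization.

Some of our tools are borrowed. Waiting as long as is safe before the next look is the principle of self-triggered pursuit [3]. Geometric schedules with a random offset come from linear search [8], and the strip tour in Lemma 9 is due to Few [9]. The strategy in Lemma 6 resembles the progress-based strategy of [2].

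## II. Problem Formulation

*States.* There are $k\ge2$ distinct goals $g_1,\dots,g_k\in\mathbb Z^2$. Only the Mover knows which is the true one. Its position is $p(t)$, and $p(0)$ is a commonly known point that is not a goal. We write $d$ for the Manhattan distance and $d_i(t)=d(p(t),g_i)$. The consumption vector is $b(t)$. We take $b(0)=0$, except in Theorem 1, which allows any $b(0)\in\mathbb Z^2_{\ge0}$ as in [1].

*Actions.* In round $t\ge1$, the Mover steps to one of the four neighbors $p(t)$ of $p(t-1)$. The Eater then adds to $b$ a nonnegative vector whose entries sum to one. In [1] this vector is $[1,0]$, $[0,1]$ or $[0.5,0.5]$. Our deterministic two-goal strategy uses only these three actions, and all bounds against the Eater allow arbitrary splitting.

*Terminal condition.* If $g_i$ is the true goal, the game ends after the first round $T$ with $p(T)=g_i$. The outcome is $J_i=b_i(T)$, or $+\infty$ if the Mover never arrives.

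*Information structure.* After the Mover's step and before eating, the Eater may *look*. A look in round $t$ reveals $p(t-1)$ and $p(t)$. The Eater has perfect recall, observes nothing else, and may look at most $m$ times. All bounds against the Eater remain valid if a look reveals the whole past walk.

*Strategy sets.* Strategies are deterministic unless stated otherwise. A randomized Eater draws a deterministic $m$-look strategy at random, and outcomes are then expectations. An *open-loop* Mover fixes its walk in advance. An *alert* Mover can react to the Eater's past actions and looks. Against a given deterministic Eater, the two are equally strong.

*Objective functions.* The Mover minimizes $J_i$, and the Eater maximizes $\min_iJ_i$. The best deterministic guarantee with $m$ looks is
$$V_m=\sup_{\pi^E}\ \min_i\ \inf_{\pi^M_i}J_i(\pi^M_i,\pi^E).$$
We write $V_\infty$ when looks are unlimited. For a randomized Eater, the corresponding guarantees against open-loop and alert Movers are $V_m^{\rm ol}$ and $V_m^{\rm al}$. Thus $V_m\le V_m^{\rm al}\le V_m^{\rm ol}$.

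As in [1, Def. 1], an *equilibrium* is a strategy pair in which no type $i$ of the Mover can lower $J_i$, and the Eater cannot raise $\min_iJ_i$, by deviating.

## III. Main Results

### A. Preliminary Analysis

**Definition 1 (Demand).** For $r\in\mathbb R^k$, the *residual* after round $t$ is $r(t)=r-b(t)+b(0)$. A strategy *secures* $r$ if, along every walk, $r_i(t)\le0$ whenever $p(t)=g_i$.

Since consumption never decreases, guaranteeing $v$ is the same as securing $v\mathbf 1-b(0)$. A securing strategy must keep $r_i(t)\le d_i(t)$ at all times, because the Mover can run straight to $g_i$. We write $x^+=\max\{x,0\}$, coordinatewise for vectors.

For two goals, let $D=d(g_1,g_2)$ and
$$n^a=\tfrac12(d_1+d_2-D),\qquad n_i^e=d_i-n^a,\qquad e=\min\{n_1^e,n_2^e\}.$$
Here $n^a$ is the distance to the rectangle spanned by the goals, and $n_1^e+n_2^e=D$. In the terminology of [1], a move is *ambiguous* if it changes $n^a$ and *explicit* if it changes $n_1^e$. Every move changes exactly one of the two, by $\pm1$.

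**Definition 2 (Slack).** The *slack* is
$$s(t)=n^a(t)+D-\lceil r_1(t)+r_2(t)\rceil .$$
Time $t$ is *safe* if $s(t)\ge e(t)$, or equivalently if $r_1(t)+r_2(t)\le\max\{d_1(t),d_2(t)\}$.

**Remark 1.** Whatever the Eater does, an explicit move raises $s$ by $1$. An ambiguous move raises it by $0$ if it approaches the goals and by $2$ otherwise. Hence the parity of $s+n_1^e$ never changes.

### B. Two Goals

**The Eater's strategy $\pi^E_m$ for a demand $r$.** Put $t_0=0$. After round $t_j$, with all quantities evaluated at $t_j$:

- If $t_j$ is safe, never look again. Eat the positive part of the residual at the nearer goal, and then eat from the other goal.
- Otherwise let $\sigma=s+n^a$. In the next $\sigma$ rounds, eat $d_2-r_2$ from $g_1$ and $d_1-r_1$ from $g_2$. Look in round $t_{j+1}=t_j+\sigma+1$. In that round, eat one unit from a goal whose residual exceeds its new distance, or from $g_1$ if there is none.

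Define
$$\ell_m=\begin{cases}D/2^{m+1}-1&\text{if } D/2^{m+1}-n_1^e(0)\text{ is an odd integer},\\ \lfloor D/2^{m+1}\rfloor&\text{otherwise,}\end{cases}$$
and $\lambda_m=\min\{e(0),\ell_m\}$. Both are nonnegative integers.

**Theorem 1 (Exact Guarantee).** For two goals and every $m\ge0$,
$$V_m=\min\Big\{b_1+d_1,\ b_2+d_2,\ \tfrac12\big(b_1+b_2+n^a+D-\lambda_m\big)\Big\},\tag{1}$$
with all quantities taken at $t=0$. Replacing $\lambda_m$ by $0$ gives $V_\infty$. In particular, $\lfloor\log_2D\rfloor$ looks always achieve $V_\infty$.

*Proof.* The two main steps are in Sec. IV. Step I: if $v$ is the right side of (1), then $\pi^E_m$ secures $v\mathbf 1-b(0)$ (Lemma 1). Step II: no larger $v$ can be guaranteed (Lemma 3).

With unlimited looks, consider shortest paths to the two goals that share their first $n^a$ moves. They give $J_i\le b_i+d_i$ and $J_1+J_2\le b_1+b_2+n^a+D$. The resulting bound is attained, since $\lambda_m=0$ once $2^{m+1}>D$. ∎

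The value $V_\infty$ agrees with [1, Thm. 2]. For $n\ge2$, let $\mathcal S_n$ be the instance with $p(0)=(0,0)$, $g_1=(-n,0)$ and $g_2=(n,0)$. It has $V_\infty=n$.

**Corollary 1 (Exaggeration Threshold).** In $\mathcal S_n$, let $m\ge1$. If $2^m\ge n$, then $V_m=n$ and a deterministic equilibrium exists. If $2^m<n$, then:

- the Eater can guarantee $n$ against shortest paths, but only $n-\ell_m/2<n$ once explicit moves toward the fake goal are also allowed;
- no deterministic equilibrium exists.

*Proof.* By (1), $V_m=n-\ell_m/2$, and $\ell_m=0$ exactly when $2^m\ge n$. In that case the two straight runs and $\pi^E_m$ form an equilibrium.

Let $2^m<n$. A look in round 1 identifies a shortest path. The walks used in Lemma 3 stay on the segment between the goals, where every move is explicit. This proves the first claim.

In an equilibrium both types best respond, so $\min_iJ_i\le V_m<n$. However, the Eater can simulate both types of a given deterministic Mover. It looks only in the first round in which their moves differ. It then knows every move and can play a full-observation strategy that earns $n$, which is a profitable deviation. ∎

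This failure makes randomization natural. Let $\rho=3.51\ldots$ be the root larger than $1$ of $\rho-1=2\ln\rho$.

**Theorem 2 (Randomized Eater).** In $\mathcal S_n$, for every $m\ge0$,
$$\frac{n}{8\rho^{m}}-\frac12\le n-V_m^{\rm ol}\le\frac{4n}{\rho^{m}},\qquad\quad \frac n{2^{m+2}}-1\le n-V_m^{\rm al}\le\frac n{2^{m+1}} .$$

*Proof.* The first pair is Lemma 4. The second follows from Lemma 5 and Theorem 1. ∎

### C. Three or More Goals

For $N,n\ge1$, the *ladder* has $p(0)=(0,0)$ and the $2N+1$ goals
$$u_j=(0,jn)\quad(1\le j\le N),\qquad w_j=(n,jn)\quad(0\le j\le N).$$

**Theorem 3 (Ladder).** The ladder has $V_\infty=n$. For $N-1\le m\le Nn$,
$$V_m\le V_m^{\rm ol}\le n-\frac{(Nn-m)^2}{8Nn(m+1)}.\tag{2}$$
The same holds if further goals in $n\mathbb Z^2$ are added.

The proof is in Sec. V. For $N=1$, the start and the three goals are the corners of a square, and (2) shows that any $m<n$ causes a loss. Against shortest paths, one look would suffice. The Eater would look in round 1, eat $n$ units from the adjacent corner being approached, and then eat from the opposite corner. The whole loss is therefore due to detours.

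Let $\Gamma(k,m)$ be the supremum of $V_\infty/V_m$ over all instances with $k$ goals, and let $\kappa=k/(m+1)$.

**Theorem 4 (Price of Limited Observation).** For every $m\ge0$, $\Gamma(2,m)=1/(1-2^{-m-1})$. For $k\ge3$,
$$\max\Big\{1+\frac{\min\{\kappa,1\}}{32},\ \frac{\lfloor\sqrt{\kappa/2}\rfloor}4\Big\}\le\Gamma(k,m)\le14+4\sqrt\kappa,$$
and $\Gamma(k,m)\le1/(1-\kappa)$ if $\kappa<1$. Hence, with absolute constants,
$$\Gamma(k,m)=1+\Theta\big(\min\{\kappa,\sqrt\kappa\}\big)\qquad(k\ge3).$$

*Proof.* For $k=2$, (1) and $\lambda_m\le D/2^{m+1}$ give $V_m\ge(1-2^{-m-1})V_\infty$. Equality holds in $\mathcal S_n$ when $2^{m+1}$ divides $n$.

For $k\ge3$, take the ladder with $N=\min\{\lfloor(k-1)/2\rfloor,m+1\}$, add goals until there are $k$, and let $n\to\infty$. Then (2) gives $\Gamma\ge1+N/(8(m+1))$. Since $\lfloor(k-1)/2\rfloor\ge k/4$, the first lower bound follows. The second is Lemma 7, and the upper bounds are Lemmas 8 and 9. ∎

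## IV. Proofs for Two Goals

### A. Eater's Strategy

**Lemma 1.** Let $r_1,r_2\in\frac12\mathbb Z$ have an integer sum. If $r_i\le d_i(0)$ for both $i$ and $s(0)\ge\lambda_m$, then $\pi^E_m$ secures $r$ with at most $m$ looks, using only the three actions of [1].

*Proof.* By Remark 1, $s\ge0$ throughout. We maintain $r_i(t_j)\le d_i(t_j)$ for both goals.

Suppose $t_j$ is safe, say with $d_1\le d_2$. The first residual is cleared within $d_1$ rounds. Both are cleared within $d_2$ rounds, because $r_1^++r_2^+\le d_2$. At most one split action is used.

Suppose $t_j$ is unsafe. Then $\sigma=d_1+d_2-r_1-r_2<\min\{d_1,d_2\}$, so no goal is reached in the next $\sigma$ rounds. The two prescribed amounts are nonnegative multiples of $\frac12$ with sum $\sigma$, so they can be eaten with the three actions. They leave the integer residuals $d_i(t_j)-\sigma$.

Each of these exceeds $d_i(t_{j+1})$ by at most one. If both did, we would have $s+n^a=-1$ after round $t_{j+1}$, which is impossible. The unit eaten in that round therefore restores the invariant. Moreover,
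$$s(t_{j+1})=s(t_j)+\sigma+1+n^a(t_{j+1})-n^a(t_j)\ge2s(t_j)+1 .$$

It remains to show that one of $t_0,\dots,t_m$ is safe. Suppose none is. Then $s(0)<e(0)$, so $s(0)\ge\ell_m$, and
$$2^m(\ell_m+1)\le2^m(s(0)+1)\le s(t_m)+1\le e(t_m)\le D/2 .$$
This is impossible in the second case of the definition of $\ell_m$. In the first case, it forces equality throughout. Then $s(0)+n_1^e(0)=\ell_m+n_1^e(0)$ is even, whereas $s(t_m)+n_1^e(t_m)=D-1$ is odd. This contradicts Remark 1. ∎

### B. Mover's Strategy

**Lemma 2 (Forced Look).** Suppose a strategy secures $r\in\mathbb R^2$. If time $t$ is unsafe, the strategy looks in one of the next $s(t)+n^a(t)+1$ rounds.

*Proof.* Evaluate all quantities at $t$, and put
$$\sigma=s+n^a=d_1+d_2-\lceil r_1+r_2\rceil\ge0.$$
Since $t$ is unsafe, $\sigma+1\le\min\{d_1,d_2\}$.

If there is no look in the next $\sigma+1$ rounds, the amounts $A_1,A_2$ eaten in them do not depend on the Mover's moves. A straight run to $g_i$ then shows that $r_i\le A_i+d_i-\sigma-1$. Adding these inequalities and using $A_1+A_2=\sigma+1$ gives $r_1+r_2\le\lceil r_1+r_2\rceil-1$, a contradiction. ∎

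**Lemma 3.** If $r\in\mathbb R^2$ can be secured with $m$ looks, then $r_i\le d_i(0)$ and $r_1+r_2\le n^a(0)+D-\lambda_m$.

*Proof.* Only the last inequality needs proof. Suppose it fails, so that $s(0)<e(0)$ and $s(0)+1\le\ell_m$. The Mover walks in three stages:

1. It enters the rectangle spanned by the goals with $n^a(0)$ ambiguous moves.
2. It moves toward the farther goal until $e=\lfloor D/2\rfloor$.
3. It repeatedly takes one step toward a farthest goal and one step back.

In the first two stages $e-s$ is constant, so every time is unsafe. In the third stage, $e\ge\lceil D/2\rceil-1$.

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the looks along this walk. We show by induction on $j\le m$ that $t_j$ exists, is unsafe, and satisfies
$$s(t_j)+1\le2^j(s(0)+1)^+\le2^m\ell_m\le D/2.\tag{3}$$
Inequality (3) is clear for $j=0$. If $t_j$ is unsafe, Lemma 2 gives a look $t_{j+1}\le t_j+s(t_j)+n^a(t_j)+1$. After $t_j$, the slack stays constant for $n^a(t_j)$ rounds and then grows by one per round. Hence $s(t_{j+1})+1\le2(s(t_j)+1)^+$, which propagates (3).

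It remains to check that (3) makes a third-stage time $t_j$ unsafe.

*Case 1: $s(t_j)+1<D/2$.* Then $s(t_j)+1\le\lceil D/2\rceil-1\le e(t_j)$.

*Case 2: $s(t_j)+1=D/2$.* Then (3) forces $s(0)+1=\ell_m=D/2^{m+1}$. By the definition of $\ell_m$, this integer has the parity of $n_1^e(0)$, so $s+n_1^e$ is odd at all times. Thus $n_1^e(t_j)\equiv D/2\pmod 2$. Since $|n_1^e(t_j)-D/2|\le1$, we get $e(t_j)=D/2>s(t_j)$.

So $t_m$ is unsafe, and Lemma 2 requires a further look. This exceeds the budget. ∎

### C. Randomized Eater

**Lemma 4.** In $\mathcal S_n$, $\ \frac12(n\rho^{-m-1}-1)\le n-V_m^{\rm ol}\le4n\rho^{-m}$.

Since $2\rho<8$, this implies the first pair of bounds in Theorem 2.

*Proof. Lower bound.* Suppose an Eater guarantees $n-L$, where necessarily $L\ge0$. On the straight run to $g_2$, let $Y$ be the amount eaten from $g_1$. Then $\mathbb EY\le L$. For real $x\in[0,n+1)$, let $\nu(x)$ be the first look after time $x$ on this run, or $n+1$ if there is none.

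For integer $x$, consider the walk that goes right for $x$ steps and then left for $n+x$ steps. The Eater acts as on the straight run through round $\nu(x)-1$. Hence
$$J_1\le Y+n+2x-(\nu(x)-1).$$
With $c=2L+1$, taking expectations gives
$$\mathbb E[\nu(x)+c]\le2(x+c).$$
This extends to real $x$, because $\nu(x)=\nu(\lfloor x\rfloor)$.

Divide by $(x+c)^2$ and integrate over $[0,n+1)$. Define $\beta>1$ by $\beta^{m+1}=(n+1+c)/c$. The right side becomes $2(m+1)\ln\beta$. List $0$, the looks, and $n+1$ as $t_0\le\dots\le t_{m+1}$, repeating $n+1$ if needed. The left side is the expectation of
$$\sum_{j=0}^m\Big(\frac{t_{j+1}+c}{t_j+c}-1\Big)\ge(m+1)(\beta-1),$$
where we used the inequality of arithmetic and geometric means. So $\beta-1\le2\ln\beta$, that is, $\beta\le\rho$. Therefore $c\ge n\rho^{-m-1}$.

*Upper bound.* Let $z(t)$ be the first coordinate of $p(t)$, clipped to $[-n,n]$ and interpolated linearly between integer times. Put $\theta=4n\rho^{-m}$. Draw $U$ uniformly from $[0,1)$ and set $\tau_j=\theta\rho^{j+U}$ for $0\le j\le m$.

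For $j<m$, the Eater looks in round $\lceil\tau_j\rceil$ and so learns the slope $\dot z(\tau_j)\in\{-1,0,1\}$. Let $\omega$ equal this slope on $[\tau_j,\tau_{j+1})$, and let $\omega=0$ outside $[\tau_0,\tau_m)$. In round $t$, the Eater takes $\frac12(1+\int_{t-1}^t\omega)$ from $g_2$ and the rest from $g_1$. This uses only looks made by round $t$.

By symmetry, consider a fixed walk ending at $g_2$ in round $T$. Then $\mathbb EJ_2=(T+y)/2$, where $y=\mathbb E\int_0^T\omega$. The times $\tau_0,\dots,\tau_{m-1}$ have total density $1/(x\ln\rho)$ on $[\theta,4n)$. Hence $y=\int_0^T\dot z(x)h(x)\,dx$, where
$$h(x)=\frac{(\min\{\rho,T/x\}-1)^+}{\ln\rho}\quad\text{on }[\theta,4n),$$
and $h=0$ elsewhere. The choice of $\rho$ gives $0\le h\le2$ and $\mathbb E\tau_0=2\theta$.

*Case 1: $T\le4n$.* Since $\tau_m\ge T$, we have $\int_0^Th=\mathbb E(T-\tau_0)^+\ge T-2\theta$. Thus
$$2n-y=\int_0^T\dot z\,(2-h)\le\int_0^T(2-h)\le T+2\theta.$$

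*Case 2: $T>4n$.* The function $h$ is nonincreasing on $[\theta,4n)$. By the second mean value theorem, $y=h(\theta)(z(\xi)-z(\theta))$ for some $\xi$. Thus $y\ge-2(n+\theta)$.

In both cases $\mathbb EJ_2\ge n-\theta$. ∎

**Lemma 5.** In $\mathcal S_n$, $\ n-V_m^{\rm al}\ge n/2^{m+2}-1$.

*Proof.* The *total loss* of a randomized Eater is $\Lambda=\sum_i(n-\inf\mathbb EJ_i)\ge0$, with the infima over alert Movers. Let $\Lambda_m$ be its infimum over $m$-look Eaters. It suffices to show that $\Lambda_m\ge n/2^{m+1}-2$.

Let $\tau$ be the round of the first look, or $\infty$ if there is none. Neither $\tau$ nor the earlier actions depend on the walk. The two straight runs therefore give $\mathbb E\min\{\tau-1,n\}\le\Lambda$. In particular, $\Lambda_0\ge n$ and $\Pr(\tau>n)\le\Lambda/n$.

Now let $m\ge1$. Both types oscillate between $(0,0)$ and $(1,0)$ until the first even round that is at least $\min\{\tau,n\}$. The expected total consumption up to then is at most $\Lambda+2$.

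Conditioned on any value $\tau\le n$, the rest of the Eater's play is a randomized strategy for $\mathcal S_n$ with at most $m-1$ looks. The two types can hold the sum of their further expected outcomes to $2n-\Lambda_{m-1}$, up to an arbitrarily small error. If $\tau>n$, they run straight and hold that sum to $2n$. Consequently,
$$2n-\Lambda\le\Lambda+2+2n-(1-\Lambda/n)\Lambda_{m-1}.$$
Let $\Lambda\to\Lambda_m$ and put $y_m=\Lambda_m+2$. We obtain $2y_m\ge(1-y_m/n)y_{m-1}$, or equivalently
$$n/y_m+1\le2(n/y_{m-1}+1).$$
Since $n/y_0+1\le2$, this gives $y_m\ge n/2^{m+1}$. ∎

## V. Proofs for Three or More Goals

### A. Mover's Strategies

Both constructions use instances in which an Eater with unlimited looks does well.

**Lemma 6 (Lattice Goals).** If the start and all goals lie in $n\mathbb Z^2$, then $V_\infty\ge n$.

*Proof.* Cut every cell of $n\mathbb Z^2$ along its diagonal of direction $(1,1)$. For $w\in n\mathbb Z^2$, let $f_w$ be affine on each triangle, equal to $n$ at $w$, and zero at the other points of $n\mathbb Z^2$. On the triangle $0\le y\le x\le n$, the nonzero functions are $n-x$, $x-y$ and $y$. The other triangles are obtained by translation and by exchanging coordinates.

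Every step of the Mover lies in one closed triangle, so it raises exactly one $f_w$, by one. The Eater eats one unit from that $w$ if it is a goal, and eats arbitrarily otherwise. Since $f_{g_i}(p(0))=0$, we have $b_i(t)\ge f_{g_i}(p(t))$ at all times. The right side equals $n$ at $g_i$. ∎

*Proof of Theorem 3.* Lemma 6 and $d(p(0),u_1)=n$ give $V_\infty=n$. Suppose a randomized Eater guarantees $n-L$ against all fixed walks.

The *main run* goes straight up for $Nn$ rounds. It passes every $u_j$, so each $u_j$ receives at least $n-L$ in expectation. If $Y_j$ is the amount eaten from $w_j$ during this run, then
$$\sum_j\mathbb EY_j\le NL.\tag{4}$$

Fix an integer $0\le y<Nn$ and put $j=\lfloor y/n\rfloor$. Let $\delta(y)$ be the number of consecutive rounds of the main run without a look, starting from round $y+1$ and capped at $n$.

Consider two walks that go up to $(0,y)$ and then right to $(n,y)$. One continues down to $w_j$, and the other continues up to $w_{j+1}$. Their final legs have total length $n$. On both, the Eater acts as on the main run through round $y+\delta(y)$, and they share $n-\delta(y)$ further rounds. The sum of their two outcomes is therefore at most $Y_j+Y_{j+1}+2n-\delta(y)$. It follows that
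$$\mathbb E\delta(y)\le2L+\mathbb E(Y_j+Y_{j+1}).$$
Summing over $y$ and using (4) gives $\mathbb E\sum_y\delta(y)\le4NnL$.

The rounds of the main run without a look form at most $m+1$ intervals, of total length at least $Nn-m$. An interval of length $x$ contributes
$$\sum_{i=1}^x\min\{i,n\}\ge\varphi(x):=\int_0^x\min\{u,n\}\,du$$
to $\sum_y\delta(y)$. The function $\varphi$ is convex and increasing, and $(Nn-m)/(m+1)\le n$. Hence
$$\sum_y\delta(y)\ge(m+1)\,\varphi\Big(\frac{Nn-m}{m+1}\Big)=\frac{(Nn-m)^2}{2(m+1)}.$$
Comparing the two bounds proves (2). ∎

**Lemma 7 (Few Looks).** $\Gamma(k,m)\ge q/4$, where $q=\lfloor\sqrt{\kappa/2}\rfloor$.

*Proof.* Assume $q\ge1$. For $0\le j<2(m+1)$, let block $j$ consist of the $q^2$ goals
$$n(2qj+x,\ y),\qquad x,y\in\{1,\dots,q\}.$$
This uses at most $k$ goals. Place any others in $n\mathbb Z^2$, and start at the origin. By Lemma 6, $V_\infty\ge n$.

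Fix a deterministic Eater that guarantees $v$. Let the Mover run right for $4(m+1)qn$ rounds, and divide this time into $2(m+1)$ windows of length $2qn$. At least $m+1$ windows contain no look.

At the start of such a window $j$, the Mover could leave the axis and reach any goal of block $j$ within the window. The Eater's actions up to arrival would be unchanged. So every goal of that block receives at least $v$ on the straight run. Hence $(m+1)q^2v\le4(m+1)qn$, and $v\le4n/q$. ∎

### B. Eater's Strategies

Let $\mathcal K(x)$ be the set of demands that can be secured from position $x$ with unlimited looks. At $x=g_i$, this includes the requirement $r_i\le0$.

**Remark 2.** Let $r\in\mathcal K(x)$.

- (a) We have $r_i\le d(x,g_i)$, and every $r'\le r^+$ lies in $\mathcal K(x)$.
- (b) For every walk of length $\ell$ from $x$, there is $a\ge0$ with $\|a\|_1=\ell$ such that $r-a\in\mathcal K(x')$ for every point $x'$ of the walk.

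Part (a) is immediate. For (b), let $a$ be the consumption of a securing strategy along the walk. The residual on reaching $x'$ lies in $\mathcal K(x')$, and it only decreases afterwards.

**Lemma 8 (Many Looks).** In every instance, $V_m\ge(1-\kappa)V_\infty$.

*Proof.* Fix $0<v<V_\infty$ and put $\tau=\lceil\kappa v\rceil$. The Eater looks in rounds $\tau,2\tau,\dots,m\tau$. It joins consecutive known positions by any walk of $\tau$ steps. This produces a virtual walk $x(0),\dots,x(m\tau)$ with $x(j\tau)=p(j\tau)$.

Along it, the Eater builds a nonincreasing sequence of nonnegative vectors $r^*(t)\in\mathcal K(x(t))$ with
$$r^*(0)=v\mathbf 1,\qquad\|r^*(t)\|_1=(kv-t)^+.$$
At each step it applies Remark 2(b), takes the positive part, and lowers the vector further if needed. In round $t+\tau-1$, by which time $x(t)$ is known, it eats at least $r^*(t-1)-r^*(t)$.

Suppose $p(T)=g_i$, and let $t=\min\{(T-\tau+1)^+,m\tau\}$. Then $v-b_i(T)\le r_i^*(t)$. If $t=m\tau$, this is at most $(kv-m\tau)^+\le\kappa v$. Otherwise the real and virtual walks coincide at time $\tau\lceil t/\tau\rceil\in[t,T]$, so
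$$r_i^*(t)\le d(x(t),g_i)\le T-t\le\tau-1<\kappa v.$$
Let $v\to V_\infty$. ∎

For $\kappa\ge1$ this bound is empty. The next strategy instead prepares for all positions that the Mover could occupy at the next look. It does so by simulating one walk around their boundary.

**Lemma 9 (Any Number of Looks).** In every instance, $V_m\ge V_\infty/M$, where $M=14+4\sqrt\kappa$.

*Proof.* First, any $j\ge1$ lattice points within distance $u$ of $p$ can be visited by a walk from $p$ of length at most $(5+4\sqrt j)u$. Cut the square $p+[-u,u]^2$ into $\lceil\sqrt j\rceil$ equal horizontal strips. Visit the points strip by strip, in alternating directions. Reaching the first point costs at most $u$. After that, the horizontal and the vertical travel are each at most $2u(\sqrt j+1)$.

Fix $0<v<V_\infty$ and take the demand $(v/M)\mathbf 1$. A goal is *open* while its residual is positive. The Eater works in phases. At the start of each phase, it knows the position $p$, and its residual $r$ satisfies
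$$Mr\in\mathcal K(p).\tag{5}$$
This holds initially. Let $h\ge1$ be the distance from $p$ to the $\lceil\kappa\rceil$-th nearest open goal, or to the farthest one if fewer remain.

For $u<h$, the set $I_u$ of open goals within distance $u$ has fewer than $\kappa$ elements. Applying Remark 2 to the walk above gives
$$\sum_{i\in I_u}r_i\le\frac{(5+4\sqrt\kappa)u}M\le u.\tag{6}$$

The sphere $\Sigma=\{x:d(x,p)=h\}$ has $4h$ points, with consecutive points at distance two. A walk from $p$ of length at most $9h$ visits all of them. By Remark 2(b), there is $a\ge0$ with $\|a\|_1\le9h$ and $Mr-a\in\mathcal K(x)$ for all $x\in\Sigma$.

The phase lasts $h$ rounds. The Eater first clears the goals of $I_{h-1}$ in order of distance, and then eats $a/M$. Any spare capacity is used arbitrarily. By (6), each of these goals is cleared by the earliest round in which the Mover can reach it. The total required is at most $(5+4\sqrt\kappa+9)h/M=h$, so it fits in the phase.

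The new residual $r'$ satisfies $Mr'\in\mathcal K(x)$ for every $x\in\Sigma$. In particular, the goals on $\Sigma$ are also cleared in time. The same membership holds for $x$ inside $\Sigma$, because the Mover must pass through $\Sigma$ before reaching an open goal. Thus (5) holds wherever the Mover is at the end of the phase. A look in the last round of the phase supplies that position.

Each phase clears at least $\lceil\kappa\rceil$ goals, or all that remain. So at most $m+1$ phases are needed, and the last requires no look. Let $v\to V_\infty$. ∎

## VI. Numerical Illustration

*A profitable exaggeration.* Consider $\mathcal S_3$ with one look. To earn $3$ on both straight runs, the Eater must look in round 1. After seeing a step to the right, it must eat from $g_2$ in rounds 1 to 3. A Mover that turns back after that step reaches $g_1$ in round 5 and loses at most $2$ units. The strategy $\pi^E_1$ instead splits in round 1, looks in round 2, and guarantees $V_1=2.5$.

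*Two goals against three.* The table evaluates (1) and (2) for $n=1024$. Both instances have $V_\infty=1024$.

| Looks $m$ | 1 | 4 | 8 | 10 | 100 |
|---|---|---|---|---|---|
| Exact loss in $\mathcal S_n$ | 256 | 32 | 2 | 0 | 0 |
| Lower bound on the loss in the square | 63.8 | 25.4 | 14.0 | 11.4 | 1.03 |

In $\mathcal S_n$, ten looks remove the loss. Against a Mover oscillating on the segment near its midpoint, they fall in rounds $1,3,7,\dots,1023$. In the square, removing the loss takes at least $1024$ looks.

## VII. Conclusion

The guarantee of [1] survives when continuous observation is reduced to logarithmically many looks, and in general it survives no further reduction. Below that threshold, exaggeration can lower the guarantee of a worst-case Eater. The logarithm is special to two goals. With $k\ge3$ goals and small $\varepsilon$, a deterministic Eater needs $\Theta(k/\varepsilon)$ looks in the worst case to keep a fraction $1-\varepsilon$ of its full-observation guarantee.

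Two questions about randomized Eaters remain open. One is the exact rate in $\mathcal S_n$ against a Mover that sees the consumption but not the looks, which Theorem 2 places between $\rho^{-m}$ and $2^{-m}$. The other is whether randomization improves the order $\sqrt\kappa$ when looks are scarcer than goals.
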